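\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\hg}{\widehat{\boldsymbol{g}}}
\newcommand{\hA}{\widehat{\boldsymbol{A}}}
\newcommand{\hT}{\widehat{\boldsymbol{\Theta}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
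\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trim}{Trim}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of contraction and support recovery for
heterogeneity-calibrated Byzantine-robust composite quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the estimation and sparsity theorem of Wu and Shi
(2026) for distributed composite quantile regression with heterogeneous honest
sites and Byzantine workers. The proof trims one tail at a time. Once the lowest
reports are deleted, the trimmed mean is the average of the smallest reports
left, so it cannot exceed the average of the honest reports left. This comparison
removes the Byzantine messages from the analysis before anything is estimated. We
neither bound the Byzantine reports that survive trimming nor compare honest and
contaminated order statistics. A single inequality for soft thresholding then
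gives all four conclusions of the theorem. No hypothesis is added, and the
constant is no larger than the original one. The score offset, calibration error,
and Newton remainder pass through trimming with coefficient one.
\end{abstract}

\noindent\textbf{Keywords:} Byzantine robustness, composite quantile regression,
soft thresholding, trimmed mean

\section{Introduction}\label{sec:intro}

Composite quantile regression (CQR) estimates one slope from the check losses at
several quantile levels \citep{koenker1978,zou2008}. In a distributed sample, the
sites may follow different distributions, and some workers may be Byzantine and
report whatever they choose. \citet{wushi2026} introduced
heterogeneity-calibrated robust CQR (HC-RCQR) for this setting. Honest sites
report approximate Newton steps, and the server soft-thresholds the coordinatewise
trimmed mean of all reports. Their main result, Theorem~1, holds on a uniform
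calibration event. It says that a round with a large enough threshold selects no
false variable and has sup-norm error at most twice the threshold.

That theorem, however, rests on a bound for the trimmed message whose proof is
deferred to their Appendices~C and~D. The argument there has the form used by
\citet{yin2018}. It writes the retained sum as the honest total, minus the honest
reports deleted from either tail, plus the surviving Byzantine reports. It then
shows that the survivors lie within the honest range and bounds the three sums
separately. The offset and the Newton remainder are charged to all three. The
resulting factor $3f/(m-2f)$, for $m$ workers and $f$ deletions per tail, also
appears in \citet{wuliangshi2026}. We know of no other proof of the theorem.

Existing finer analyses of the trimmed mean match reports one by one.
\citet{allouah2023} construct an injection from surviving Byzantine reports to
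deleted honest ones. \citet{xie2018}, \citet{oliveira2025}, and
\citet{sharma2027} interlace the honest and contaminated order statistics. The
closest work is \citet[Lemma~2 and proof of Theorem~1]{xie2018}. They prove the
interlacing inequalities, sum them over the retained ranks, and enlarge the range
of ranks. This places the trimmed mean between two averages over large honest
subsets. They then write each subset sum as the honest total minus its complement.
The comparison with honest averages and the complement step that we use are
therefore theirs. Stability of the mean over large subsets is the resilience
property of \citet{steinhardt2018}.

We obtain the comparison directly, without matching ranks, by deleting only one
tail. The only fact needed is that the smallest entries of a list have the
smallest average. This familiar fact is also used for MultiKrum scores by
\citet{bareilles2026} and for upper-trimmed averages by
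\citet[Lemma~10]{oliveira2026}. Our other two ingredients are classical: the local
error estimate for Newton's method \citep{ortega1970}, which Wu and Shi also use,
and the uniform shrinkage property of soft thresholding \citep{donoho1995}.

Lemma~\ref{lem:message}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:rate}
below imply the results with the same numbers in \citet{wushi2026}. The proofs of
the lemma and the theorem take three displays in total and invoke none of the
results cited above. Section~\ref{sec:model} fixes the model;
Section~\ref{sec:method} recalls the procedure; Section~\ref{sec:theory} contains
the complete proof; and Section~\ref{sec:discussion} compares it with the
original. The appendix, which the proof does not need, shows that the one-tail
comparison yields the exact worst case.

\section{Model and target}\label{sec:model}

The workers $1,\ldots,m$ are divided into an honest set $\Hcal$ of size $m_H$ and
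a Byzantine set $\Bcal$. The division is fixed, and the server does not know it.
Site $k\in\Hcal$ holds observations $(Y_{ki},\bx_{ki})\in\R\times\R^p$,
$1\leq i\leq n_k$, whose conditional quantiles at levels
$0<\tau_1<\cdots<\tau_q<1$ are
\[
 Q_{\tau_\ell}(Y_{ki}\mid\bx_{ki})=b^*_{k\ell}+\bx_{ki}^{\mathsf T}\bbeta^*,
 \qquad \ell=1,\ldots,q.
\]
The target is the common slope $\bbeta^*$. Put $\Scal=\supp(\bbeta^*)$,
$s=|\Scal|$, $N_H=\sum_{k\in\Hcal}n_k$, and $n_{\min}=\min_{k\in\Hcal}n_k$. Given
$r_0>0$ and $c_s\geq1$, the analysis takes place in
\[
 \Ccal(r_0)=\{\bbeta:\|\bbeta-\bbeta^*\|_\infty\leq r_0,\
 |\supp(\bbeta)\cup\Scal|\leq c_ss\}.
\]
If $\bbeta\in\Ccal(r_0)$, then $\bbeta-\bbeta^*$ has at most $c_ss$ nonzero
entries, and $\Ccal(r_0)$ contains the segment from $\bbeta^*$ to $\bbeta$.

\section{Heterogeneity-calibrated robust CQR}\label{sec:method}

\subsection{Profiled loss and calibrated messages}

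For a bandwidth $h>0$, let $\rho_{\tau,h}(u)=\tau u+h\log\{1+\exp(-u/h)\}$. The
profiled loss at honest site $k$ is
\[
 \widehat Q_{k,h}(\bbeta)=\min_{\boldsymbol b\in\R^q}\frac1{n_kq}
 \sum_{i=1}^{n_k}\sum_{\ell=1}^q
 \rho_{\tau_\ell,h}(Y_{ki}-b_\ell-\bx_{ki}^{\mathsf T}\bbeta).
\]
Each $\rho_{\tau_\ell,h}$ is smooth and coercive with positive second derivative.
The minimizing intercepts are thus unique, and they are smooth in $\bbeta$ by the
implicit function theorem. Hence $\widehat Q_{k,h}$ is smooth. Denote its gradient
by $\hg_k$ and its Hessian by $\hA_k$. On receiving $\bbeta$, the site returns
\begin{equation}\label{eq:message}
 \bz_k=\bbeta-\hT_k(\bbeta)\hg_k(\bbeta),
\end{equation}
where $\hT_k(\bbeta)$ approximates the inverse of $\hA_k(\bbeta)$. Wu and Shi use
a ridge inverse or a row-wise Dantzig program; only the properties in
Assumption~\ref{ass:calibration} matter here. For $k\in\Bcal$, the message $\bz_k$
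is any vector in $\R^p$ and may depend on all data and all earlier rounds.

\subsection{Robust aggregation and sparsity}

Fix $0\leq\gamma<1/2$ and put $f=\lfloor\gamma m\rfloor$. The trimmed mean
$\trim_\gamma$ of $m$ numbers averages the $m-2f$ that remain when the $f$
smallest and the $f$ largest are removed. It acts on vectors coordinatewise. In
round $t$, the server broadcasts $\bbeta^{(t)}$, forms
$\widetilde{\bz}^{(t)}=\trim_\gamma(\bz_1,\ldots,\bz_m)$ from the replies, and
sets
\begin{equation}\label{eq:update}
 \beta_j^{(t+1)}=\sign(\widetilde z_j^{(t)})
 \max\{|\widetilde z_j^{(t)}|-\lambda_t,0\},\qquad j=1,\ldots,p.
\end{equation}
The estimate after $T$ rounds is $\widehat{\bbeta}=\bbeta^{(T)}$.

\section{Conditional nonasymptotic analysis}\label{sec:theory}

Fix $\delta\in(0,1)$ and deterministic constants $a_{n,h},\mu_n\geq0$ and
$M_A,L_A,C_\xi>0$. The error scale of \citet{wushi2026} is
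\[
 \varepsilon=a_{n,h}+\sqrt{\frac{\log(2p/\delta)}{N_H}}
 +\frac{\gamma}{1-2\gamma}\sqrt{\frac{\log(2pm/\delta)}{n_{\min}}}.
\]
We also write
\[
 V=C_\xi\sqrt{\frac{\log(2p/\delta)}{N_H}},\qquad
 U=C_\xi\sqrt{\frac{\log(2pm/\delta)}{n_{\min}}},\qquad
 C_0=\max\Big\{1,\,M_AL_A,\,\frac{C_\xi}{1-2\bar\gamma}\Big\},
\]
with $\bar\gamma$ as below. Our first assumption is part of their Assumption~1,
and our second is their Assumption~4. Their sampling, density, and
population-curvature conditions play no further role, in their proof or in ours.

\begin{assumption}[Fault budget]\label{ass:faults}
$|\Bcal|\leq\alpha m$, where $\alpha\leq\gamma\leq\bar\gamma<1/2$. In particular,
$|\Bcal|\leq f$.
\end{assumption}

\begin{assumption}[Calibration event]\label{ass:calibration}
On an event $\Ecal_\delta$ of probability at least $1-\delta$, the following hold
for all $k\in\Hcal$ and all $\bbeta,\bbeta'\in\Ccal(r_0)$. Here
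$\|\cdot\|_{\infty\to\infty}$ is the operator norm induced by $\ell_\infty$.
\begin{enumerate}
\item[(i)] $\|\hT_k(\bbeta)\|_{\infty\to\infty}\leq2M_A$, and
$\|\{\bI-\hT_k(\bbeta)\hA_k(\bbeta)\}\bv\|_\infty\leq\mu_n\|\bv\|_\infty$ whenever
$|\supp(\bv)|\leq c_ss$.
\item[(ii)] $\|\hA_k(\bbeta)-\hA_k(\bbeta')\|_{\infty\to\infty}
\leq L_A\|\bbeta-\bbeta'\|_\infty$.
\item[(iii)] $-\hT_k(\bbeta)\hg_k(\bbeta^*)=\bd_k+\bxi_k$ for vectors, depending
on $\bbeta$, that satisfy
\[
 \|\bd_k\|_\infty\leq a_{n,h},\qquad \|\bxi_k\|_\infty\leq U,\qquad
 \Big\|\sum_{l\in\Hcal}\bxi_l\Big\|_\infty\leq m_HV.
\]
\end{enumerate}
\end{assumption}

\begin{lemma}[Trimmed message bound]\label{lem:message}
Let Assumptions~\ref{ass:faults} and~\ref{ass:calibration} hold. On
$\Ecal_\delta$, for every $\bbeta\in\Ccal(r_0)$ and every choice of Byzantine
messages, $\widetilde{\bz}=\trim_\gamma(\bz_1,\ldots,\bz_m)$ satisfies
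\begin{equation}\label{eq:bound}
 \|\widetilde{\bz}-\bbeta^*\|_\infty
 \leq a_{n,h}+\mu_nr+M_AL_Ar^2+\frac{V+\gamma U}{1-2\gamma}
 \leq C_0(\varepsilon+\mu_nr+r^2),
\end{equation}
where $r=\|\bbeta-\bbeta^*\|_\infty$.
\end{lemma}

\begin{proof}
Let $\be=\bbeta-\bbeta^*$ and $k\in\Hcal$. By \eqref{eq:message}, (iii), and the
fundamental theorem of calculus,
\[
 \bz_k-\bbeta^*-\bxi_k
 =\bd_k+\int_0^1\{\bI-\hT_k(\bbeta)\hA_k(\bbeta^*+u\be)\}\be\,{\rm d}u.
\]
By (i), the integrand has sup norm at most $\mu_nr$ at $u=1$. By (i) and (ii), it
differs from its value there by at most $2M_AL_A(1-u)r^2$. Therefore
\begin{equation}\label{eq:honest}
 \|\bz_k-\bbeta^*-\bxi_k\|_\infty\leq D:=a_{n,h}+\mu_nr+M_AL_Ar^2 .
\end{equation}

Fix a coordinate $j$. Delete only the $f$ workers with the smallest $z_{kj}$,
breaking ties arbitrarily, and let $J$ be the set of honest workers left. Then
$|\Hcal\setminus J|\leq f$ and $|J|\geq m-2f$. The trimmed mean $\widetilde z_j$
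is the average of the $m-2f$ smallest entries left, so it is at most the average
of any $m-2f$ or more of the entries left. Taking those indexed by $J$, and using
\eqref{eq:honest} and (iii), we get
\begin{equation}\label{eq:chain}
\begin{aligned}
 \widetilde z_j-\beta_j^*
 &\leq\frac1{|J|}\sum_{k\in J}(z_{kj}-\beta_j^*)\\
 &\leq D+\frac1{|J|}\Big(\sum_{k\in\Hcal}\xi_{kj}
   -\sum_{k\in\Hcal\setminus J}\xi_{kj}\Big)
 \leq D+\frac{mV+fU}{m-2f}.
\end{aligned}
\end{equation}
Reversing all signs gives the same bound for $\beta_j^*-\widetilde z_j$. Since
$f\leq\gamma m$, the first inequality in \eqref{eq:bound} follows. The second
holds term by term.
\end{proof}

\begin{theorem}[Iterative estimation and sparsity]\label{thm:main}
Let Assumptions~\ref{ass:faults} and~\ref{ass:calibration} hold, take any
$C\geq C_0$, and put $B(r)=C(\varepsilon+\mu_nr+r^2)$. On $\Ecal_\delta$, and
hence with probability at least $1-\delta$, the following is true for all rounds
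$t$ and all radii $\bar r_t\geq0$ at once. If $\bbeta^{(t)}\in\Ccal(r_0)$,
$\|\bbeta^{(t)}-\bbeta^*\|_\infty\leq\bar r_t$, and $\lambda_t\geq B(\bar r_t)$,
then
\begin{equation}\label{eq:coordinate}
 |\beta_j^{(t+1)}-\beta_j^*|\leq\min\{2\lambda_t,|\beta_j^*|\},
 \qquad j=1,\ldots,p.
\end{equation}
In particular,
\begin{equation}\label{eq:four}
\begin{aligned}
 \supp(\bbeta^{(t+1)})&\subseteq\Scal,&\qquad
 \|\bbeta^{(t+1)}-\bbeta^*\|_\infty&\leq2\lambda_t,\\
 \|\bbeta^{(t+1)}-\bbeta^*\|_2&\leq2\sqrt s\,\lambda_t,&\qquad
 \|\bbeta^{(t+1)}-\bbeta^*\|_1&\leq2s\lambda_t.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Since $B$ is increasing, Lemma~\ref{lem:message} puts $\beta_j^*$ in the interval
$[\widetilde z_j^{(t)}-\lambda_t,\widetilde z_j^{(t)}+\lambda_t]$. By
\eqref{eq:update}, $\beta_j^{(t+1)}$ is the point of this interval nearest to
zero. It is therefore within $2\lambda_t$ of $\beta_j^*$ and lies between $0$ and
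$\beta_j^*$, which proves \eqref{eq:coordinate}. So the error vanishes off $\Scal$
and is at most $2\lambda_t$ in each of the other $s$ coordinates. This gives
\eqref{eq:four}.
\end{proof}

The four statements in \eqref{eq:four} are the conclusions of
\citet[Theorem~1]{wushi2026}. The constant supplied in their Appendix~D is
\begin{equation}\label{eq:old}
 \max\Big\{\frac{1+3\bar\gamma}{1-2\bar\gamma}\max(1,M_AL_A),\
 \frac{C_\xi}{1-2\bar\gamma},\ 3C_\xi\Big\}\geq C_0,
\end{equation}
so every threshold admitted there is admitted here. The proof of
Theorem~\ref{thm:main} also applies unchanged to any other $C$ for which
$\|\widetilde{\bz}-\bbeta^*\|_\infty\leq B(r)$ holds. For completeness we derive
their terminal rate, by essentially their induction.

\begin{corollary}[Terminal rate and support recovery]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $C\mu_n\leq1/8$, $Cr_0\leq1/8$,
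$4C\varepsilon\leq r_0$, and $\bbeta^{(0)}\in\Ccal(r_0)$. Use the schedule
$\bar r_0=r_0$, $\lambda_t=B(\bar r_t)$, $\bar r_{t+1}=2\lambda_t$. On
$\Ecal_\delta$, we have $\bbeta^{(t)}\in\Ccal(r_0)$ and
$\|\bbeta^{(t)}-\bbeta^*\|_\infty\leq\bar r_t$ for all $t$. For every integer
$T\geq\max[1,\log_2\{r_0/(4C\varepsilon)\}]$,
\[
 \|\widehat{\bbeta}-\bbeta^*\|_\infty\leq8C\varepsilon,\qquad
 \|\widehat{\bbeta}-\bbeta^*\|_2\leq8C\sqrt s\,\varepsilon,\qquad
 \|\widehat{\bbeta}-\bbeta^*\|_1\leq8Cs\varepsilon.
\]
Moreover, $\supp(\widehat{\bbeta})=\Scal$ provided that
$|\beta_j^*|>2B(\bar r_{T-1})$ for all $j\in\Scal$.
\end{corollary}

\begin{proof}
Put $r_*=4C\varepsilon$. For $0\leq r\leq r_0$, the smallness conditions give
$2B(r)\leq(r_*+r)/2$. Hence $\bar r_t\leq r_*+2^{-t}(r_0-r_*)\leq r_0$ for all
$t$. The premises of Theorem~\ref{thm:main} hold at $t=0$, and \eqref{eq:four}
carries them from each round to the next. The three error bounds now follow from
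\eqref{eq:four} and $2\lambda_{T-1}=\bar r_T\leq2r_*$. Finally,
$\supp(\widehat{\bbeta})\subseteq\Scal$, and a coordinate with
$|\beta_j^*|>\bar r_T$ cannot be estimated by zero.
\end{proof}

\section{Conclusion and Discussion}\label{sec:discussion}

The original proof is elementary, and the saving lies mainly in its aggregation
step. The first inequality in \eqref{eq:chain} replaces the range argument for
surviving Byzantine reports, the three-part decomposition of the retained sum, and
the recombination of the resulting terms. Compared with a proof assembled from
\citet{xie2018}, it replaces the interlacing lemma, the sum over ranks, and the
enlargement of the range of ranks. The Newton estimate \eqref{eq:honest} is that
of Wu and Shi, written as one integral. The thresholding step no longer treats
active and inactive coordinates separately.

The shorter argument also gives a smaller bound. Because the trimmed mean is
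compared with an average of honest reports, the common bound $D$ enters
\eqref{eq:chain} with coefficient one. In \eqref{eq:old} it carries the factor
$(1+3\bar\gamma)/(1-2\bar\gamma)$, which equals $11$ at $\bar\gamma=0.4$. The
coefficient of $U$ falls from $3f/(m-2f)$ to $f/(m-2f)$. The order of the rate is
unchanged.

The scope is that of the original theorem. The results concern the uncapped
message \eqref{eq:message} and are conditional on
Assumption~\ref{ass:calibration}; Corollary~\ref{cor:rate} also needs an
initializer in $\Ccal(r_0)$. We do not address the verification of these
conditions in growing dimension.

\appendix
\section{Exact worst case of the aggregation step}\label{app:sharp}

The last inequality in \eqref{eq:chain} uses $m-f\leq m_H\leq m$. If $m_H$ is
kept, the one-tail comparison gives the best bound that $D$, $U$, and $V$ allow.

\begin{proposition}[Exact trimming error]
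Fix $D,U,V\geq0$ and $m-m_H\leq f<m/2$. Consider all $x_1,\ldots,x_m\in\R$ for
which there are $\xi_k$, $k\in\Hcal$, with $|x_k-\xi_k|\leq D$, $|\xi_k|\leq U$,
and $|\sum_{k\in\Hcal}\xi_k|\leq m_HV$. The maximum of
$|\trim_\gamma(x_1,\ldots,x_m)|$ over these lists is $D+w$, where
\[
 w=\min\Big\{U,\ \frac{m_HV+fU}{m_H-f}\Big\}.
\]
\end{proposition}

\begin{proof}
The set $J$ in \eqref{eq:chain} has at least $m_H-f$ elements, so the average of
$\xi_k$ over $J$ is at most $(m_HV+fU)/(m_H-f)$. That average is also at most $U$.
Together with sign reversal, this proves the upper bound.

For equality when $f=0$, take $\xi_k=w$ and $x_k=D+w$ for all $k$. When $f\geq1$,
give $m_H-f$ honest workers $\xi_k=w$ and the other $f$ honest workers
$\xi_k=-\min\{U,(m_H-f)w/f\}$. Then
\[
 \sum_{k\in\Hcal}\xi_k=\max\{(m_H-f)w-fU,\,0\}\in[0,m_HV].
\]
Set $x_k=D+\xi_k$ on $\Hcal$ and $x_k=D+w$ on $\Bcal$. Now $m-f$ of the reports
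equal $D+w$ and the remaining $f$ are no larger, so the trimmed mean is $D+w$.
\end{proof}

\end{document}
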